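# THE OPTIMAL NUMBER OF MEASUREMENTS FOR $(1+\varepsilon)$-ACCURATE RECOVERY OF SQUARE MATRICES IN THE SCHATTEN-$p$ QUASI-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Zhang showed that, under a $p$-spherical section property, Schatten-$p$ minimization recovers a matrix with an error in $\|\cdot\|_p^p$ of at most $C>2$ times that of its best rank-$r$ approximation. We determine the cost of lowering $C$ to $1+\varepsilon$, for real $n\times n$ matrices, $0<p\le1$, $0\le\varepsilon\le1$, nonadaptive linear measurements and arbitrary measurable decoders. If each matrix must be recovered with probability $2/3$, the optimal number of measurements is
$$rn\cdot\min\big\{\varepsilon^{-(2+p)/4},\ (n/r)^{(2+p)/(6+p)}\big\},$$
up to factors depending only on $p$. For the nuclear norm the exponent of $1/\varepsilon$ is thus $3/4$, whereas for sparse vectors in $\ell_1$ it is known to be $1/2$. The optimal order becomes $\min\{rn/\varepsilon,n^2\}$ if the output must have rank at most $r$, and $\min\{rn\varepsilon^{-2/(2-p)},n^2\}$ if one map must work for all matrices.

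## 1. Introduction.

Low-rank matrix recovery asks for an approximately low-rank matrix $X\in\mathbb R^{n\times n}$, given its image under a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$. A standard decoder is Schatten-$p$ quasi-norm minimization,
$$\min_{Y}\ \|Y\|_p\quad\text{s.t.}\quad\mathcal A(Y)=\mathcal A(X),\tag{1}$$
where $0<p\le1$ and $\|Y\|_p^p=\sum_i\sigma_i(Y)^p$. Its error is compared with
$$\rho_r(X):=\|X-X_{[r]}\|_p^p,$$
where $X_{[r]}$ is a best rank-$r$ approximation of $X$.

Feng and Zhang [9] extended the spherical section property of Dvijotham and Fazel [8] to $p<1$. Their Theorem 4.1 shows that, under this property, a solution $X^*$ of (1) satisfies $\|X-X^*\|_p^p\le C\rho_r(X)$. It requires $C>2$, and the admissible rank shrinks to zero as $C$ approaches $2$. To see how far such a bound can be improved, we allow any linear map and any decoder, and ask how many measurements are needed for an output $\widehat X$ with
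$$\|X-\widehat X\|_p^p\le(1+\varepsilon)\,\rho_r(X).\tag{2}$$

For a large constant factor the answer is of order $rn$ [4, 15]. For the Frobenius norm, the factor $1+\varepsilon$ is attained by random sketches of size $O(rn/\varepsilon)$, plus terms independent of $n$ [3, 5]. For the nuclear norm, $O(rn/\varepsilon)$ measurements suffice when $X$ is positive semidefinite [18]. Schatten norms with $p\ge1$ have also been studied with respect to running time [13] and adaptive matrix-vector products [1, 20]. To our knowledge, the nonadaptive measurement complexity of (2) for general matrices was not known for any $p\in(0,1]$.

The closest earlier work concerns vectors. Price and Woodruff [16] proved that randomized $(1+\varepsilon)$-accurate $k$-sparse recovery in $\ell_1$ takes $k/\sqrt\varepsilon$ measurements, up to logarithmic factors. They also proved that it takes at least order $k/\varepsilon$ if the output must be $k$-sparse. Their idea, which we use, is that a decoder can pay for missing the largest entries by estimating part of the tail. Many recovery results pass unchanged from vectors to matrices [15], so one might expect $rn/\sqrt\varepsilon$ for the nuclear norm.

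In this paper we show that the correct order is $rn/\varepsilon^{3/4}$ for large $n$, and $rn/\varepsilon^{(2+p)/4}$ for general $p$. The following outline explains the exponent. Suppose $X$ has $r$ singular values equal to $\tau$ and $d$ equal to $1$, and that we take $\kappa n$ measurements, with $\kappa\ll d\ll n$. The leading part stays hidden up to $\tau\approx\sqrt{d/\kappa}$, and missing it costs $r(d/\kappa)^{p/2}$. The measurements can reveal $\kappa$ directions in the column space of the tail and $\kappa$ directions in its row space. Our main step shows that, for every linear map, these two sets of directions are essentially independent. The decoder can therefore gain only about $\kappa^2/d$ on the tail, where the vector analogy suggests $\kappa$. Equating the cost, the gain and $\varepsilon d$ gives $\kappa\approx r\varepsilon^{-(2+p)/4}$.

Section 2 gives the definitions and two perturbation inequalities. Section 3 states the main theorems and proves their lower bounds, and Section 4 constructs matching schemes. Section 5 treats uniform recovery under the $p$-spherical section property. Section 6 concludes.

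## 2. Recovery schemes and perturbation inequalities.

Throughout, $0<p\le1$, $1\le r\le n$ and $0\le\varepsilon\le1$. Negative powers of $0$ are read as $+\infty$. The letters $c,C$ denote positive constants depending only on $p$, and $\asymp$ means equality up to such constants. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$, and $A^+$ is the pseudoinverse of $A$.

**Definition 2.1.** A *scheme* with $M$ measurements is a random pair $(\mathcal A,\mathcal D)$, drawn without reference to $X$. Here $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$ is linear, and $\mathcal D:\mathbb R^M\to\mathbb R^{n\times n}$ is jointly measurable in its argument and the randomness. The scheme is *accurate* if, for every $X$, the output $\widehat X=\mathcal D(\mathcal A(X))$ satisfies (2) with probability at least $2/3$.

We write $M_{\rm rand}$ for the least $M$ of an accurate scheme. We write $M_{\rm rank}$ for the least $M$ when outputs must have rank at most $r$, and $M_{\rm unif}$ for the least $M$ when the scheme must be deterministic.

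We use three standard facts.

- **(F1)** Weyl's inequalities [2]: $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$. Also, the eigenvalues $\mu_i$ of a square matrix $A$ satisfy $\sum|\mu_i|^q\le\sum\sigma_i(A)^q$ for all $q>0$.
- **(F2)** Rotfel'd's inequality [2]: if $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then $A\mapsto\sum f(\sigma_i(A))$ is subadditive.
- **(F3)** An $n\times d$ matrix, $d\le n$, with independent $N(0,1/n)$ entries has all its singular values within $5\sqrt{d/n}$ of $1$, with probability at least $1-2e^{-8}>0.999$ [7, Theorem II.13].

**Proposition 1.** *Every accurate scheme has $M\ge rn$.*

*Proof.* Let $X$ be standard Gaussian on the first $r$ columns and zero elsewhere. Then (2) means $\widehat X=X$. If $M<rn$, the law of $X$ given $(\mathcal A,\mathcal D,\mathcal A(X))$ has no atoms, so this has probability zero. $\square$

The next inequality shows that truncation produces the leading constant $1$.

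**Proposition 2.** *For any $X,Y\in\mathbb R^{n\times n}$, put $\nu=\frac1r\sum_{i\le r}\sigma_i(X-Y)$. Then*
$$\|X-Y_{[r]}\|_p^p\le\rho_r(X)+2r(2\nu)^p.$$

*Proof.* Let $P,Q$ project onto the leading $r$ left and right singular vectors of $Y$, and let $N=X-Y$. Then
$$X-Y_{[r]}=P^\perp XQ^\perp+PN+P^\perp NQ.$$
Each of the last two terms has nuclear norm at most $r\nu$. Moreover,
$$\|P^\perp XQ^\perp\|_*\le\|X\|_*-\|PXQ\|_*,\qquad\|PXQ\|_*\ge\|Y_{[r]}\|_*-r\nu\ge\|X_{[r]}\|_*-2r\nu.$$
Hence $\|X-Y_{[r]}\|_*\le\|X-X_{[r]}\|_*+4r\nu$. For $x>0$ define
$$\xi(x)=\#\{i:\sigma_i(X-Y_{[r]})>x\}-\#\{i>r:\sigma_i(X)>x\}.$$
By (F1) we have $0\le\xi\le2r$, and we have just shown that $\int_0^\infty\xi\le4r\nu$. Since $px^{p-1}$ is nonincreasing,
$$\|X-Y_{[r]}\|_p^p-\rho_r(X)=\int_0^\infty px^{p-1}\xi(x)\,dx\le2r\int_0^{2\nu}px^{p-1}\,dx.\qquad\square$$

For the lower bound we need a substitute for strong convexity, which $\|\cdot\|_p^p$ lacks. Put
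$$L=8^{1/p}+2,\qquad\Phi(Z)=\sum_i\min\{\sigma_i(Z),L\}^p.$$
By (F2), $\Phi$ is subadditive. Let $F^\circ$ be the matrix obtained from $F$ by replacing each singular value larger than $8^{1/p}$ by zero.

**Proposition 3.** *There are $c_0>0$ and $\zeta_0\in(0,\frac12]$, depending only on $p$, with the following property. Let $T=U\Sigma V^\top$ be a compact singular value decomposition with $\|\Sigma-I\|\le\zeta_0$, and let $D=U\Sigma^{p-1}V^\top$. Then for every $F$, with $E=F^\circ$,*
$$\Phi(T-F)\ge\|T\|_p^p-p\langle D,E\rangle+c_0\|E\|_F^2-12\|ET^\top E\|_*.\tag{3}$$

*Proof. Step 1: large singular values of $F$ do not help.* Let $b=\operatorname{rank}(F-E)$. Let $P,Q$ project onto the column and row spaces of $F-E$, and put $T'=P^\perp TQ^\perp$. Since $T-T'=PT+P^\perp TQ$ and $\|T\|\le2$, we have $\Phi(T-T')\le4b$. The matrices $T'-E$ and $F-E$ have orthogonal column spaces and orthogonal row spaces, and $\Phi(F-E)\ge8b$. Therefore
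$$\Phi(T-F)\ge\Phi(T'-E)+\Phi(F-E)-4b\ge\Phi(T-E)=\|T-E\|_p^p,$$
where the last equality uses $\|T-E\|\le L$.

*Step 2: a smooth minorant.* Let $\eta=4^{-2/p}$. Fix an even, smooth, compactly supported function $\phi$ with $0\le\phi(x)\le|x|^p$, such that $\phi(x)=x^p$ on $[\eta,L]$ and $\phi(x)\ge x^2$ on $[0,\eta]$.

The function $\phi(x)-(2x^{p/2}-1)$ equals $(x^{p/2}-1)^2$ on $[\eta,L]$ and is at least $1/2$ on $[0,\eta]$. So it is at least $c(x-1)^2$ on $[0,L]$. The function $\frac p2(x^2-1)-2(x^{p/2}-1)$ has a double zero at $1$, so it is at most $C(x-1)^2$ on $[0,L]$. Hence, for a small $\beta=\beta(p)\in(0,1)$ and all $x\in[0,L]$,
$$\phi(x)\ge1+2(1-\beta)(x^{p/2}-1)+\tfrac{\beta p}2(x^2-1),\qquad\phi(x)\ge\tfrac{\beta p}2x^2.\tag{4}$$

Put $f(Z)=\sum_i\phi(\sigma_i(Z))=\frac12\operatorname{tr}\phi(\widetilde Z)$, where $\widetilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. By Duhamel's formula, the third derivative of $\operatorname{tr}e^{iu\widetilde Z}$ in the directions $N,E,E$ is $(iu)^3$ times an average of traces of products of $\widetilde N,\widetilde E,\widetilde E$ and unitary matrices. Its modulus is thus at most $2|u|^3\|N\|\|E\|_F^2$. Fourier inversion for $\phi$ gives, at every $Z$,
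$$|f'''(Z)[N,E,E]|\le C\|N\|\|E\|_F^2.$$
Define
$$\mathcal B(Z)=f(Z-E)-f(Z)+\langle\nabla f(Z),E\rangle=\int_0^1(1-s)f''(Z-sE)[E,E]\,ds.$$
With $T_0=UV^\top$, it follows that
$$\mathcal B(T)\ge\mathcal B(T_0)-C\zeta_0\|E\|_F^2.\tag{5}$$

*Step 3: the estimate at $T_0$.* Let $d=\operatorname{rank}T$, $Z=T_0-E$ and $K=U^\top EV$. For complex $\mu$ and $0<q\le1$,
$$|1-\mu|^q\ge1-q\operatorname{Re}\mu-6|\mu|^2.$$
For $|\mu|\le\frac12$ this follows from $|1-\mu|^q\ge1+q\log|1-\mu|$, and otherwise the right side is negative. Apply it to the eigenvalues $\mu_i$ of $K$. Since $U^\top ZV=I-K$, two uses of (F1) give
$$\sum_{i\le d}\sigma_i(Z)^{p/2}\ge\sum_i|1-\mu_i|^{p/2}\ge d-\tfrac p2\operatorname{tr}K-6\|K^2\|_*.$$
Also $\|Z\|_F^2=d-2\operatorname{tr}K+\|E\|_F^2$. Use the first inequality of (4) for $i\le d$ and the second for $i>d$. This yields
$$f(Z)\ge d-p\operatorname{tr}K+\tfrac{\beta p}2\|E\|_F^2-12\|K^2\|_*.$$
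As $f(T_0)=d$ and $\nabla f(T_0)=pT_0$, this says that $\mathcal B(T_0)\ge\frac{\beta p}2\|E\|_F^2-12\|K^2\|_*$. Furthermore,
$$\|K^2\|_*\le\|ET_0^\top E\|_*\le\|ET^\top E\|_*+\zeta_0\|E\|_F^2.$$
Finally, $f(T)=\|T\|_p^p$, $\nabla f(T)=pD$ and $f(T-E)\le\|T-E\|_p^p$. Together with Step 1 and (5), this proves (3) with $c_0=\beta p/4$, once $\zeta_0$ is small enough. $\square$

## 3. The number of measurements for randomized recovery.

Our main results are the next two theorems.

**Theorem 3.1.** *For $0<p\le1$, $1\le r\le n$ and $0\le\varepsilon\le1$,*
$$M_{\rm rand}\asymp rn\cdot\min\big\{\varepsilon^{-(2+p)/4},\ (n/r)^{(2+p)/(6+p)}\big\}.$$

**Theorem 3.2.** *In the same range, $M_{\rm rank}\asymp\min\{rn/\varepsilon,\ n^2\}$.*

The lower bounds hold for arbitrary linear measurements, read with infinite precision. The upper bounds use only nonadaptive products of $X$ and $X^\top$ with vectors, followed by standard matrix factorizations.

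**Corollary 1.** *For the nuclear norm, $M_{\rm rand}\asymp rn/\varepsilon^{3/4}$ when $(r/n)^{4/7}\le\varepsilon\le1$. For all smaller $\varepsilon$, including $\varepsilon=0$, we have $M_{\rm rand}\asymp r^{4/7}n^{10/7}$.*

We prove the lower bounds here and the upper bounds in Section 4. Fix a deterministic pair $(\mathcal A,\mathcal D)$ with $M=\kappa n$, where $\kappa\ge1$. Let $G,H\in\mathbb R^{n\times d}$ and $G_0,H_0\in\mathbb R^{n\times r}$ have independent $N(0,1/n)$ entries. The hard input is
$$X=\tau G_0H_0^\top+T,\qquad T=GH^\top.\tag{6}$$
Below, $c_1\le10^{-4}$ is a sufficiently small constant depending only on $p$. We first bound what a decoder can gain on the tail $T$.

**Proposition 4.** *If $d\le c_1n$, then with probability at least $0.9$,*
$$\Phi\big(T-\mathcal D(\mathcal A(T))\big)\ge\|T\|_p^p-C\Big(\frac{\kappa^2}d+\frac{d^3}{n^2}\Big).$$

*Proof.* Put $E=\mathcal D(\mathcal A(T))^\circ$ and $\bar E=E/\|E\|_F$, with $\bar E=0$ if $E=0$. Put also
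$$\zeta=\sqrt{d/n},\qquad\gamma=\kappa/\sqrt d+\zeta^2\sqrt d.$$
Note that $n^{-1/2}\le\zeta\sqrt\kappa\le\gamma$.

*Step 1: conditioning on each factor.* Given $H$, the map $G\mapsto\mathcal A(GH^\top)$ is linear. Let $\mathcal P_H$ be the orthogonal projection of $\mathbb R^{n\times d}$ onto the orthogonal complement of its kernel. It has rank at most $M$. Write
$$G_1=\mathcal P_HG,\qquad G_2=G-G_1.$$
The measurements, and hence $\bar E$, are functions of $(H,G_1)$. Given $(H,G_1)$, the matrix $G_2$ is centered Gaussian with covariance at most $I/n$. Exchanging the roles of the two factors defines $H=H_1+H_2$ with the same properties. It follows that
$$\mathbb E\|G_1\|_F^2,\ \mathbb E\|H_1\|_F^2\le\kappa,\qquad\mathbb E\|\bar E^\top G_2\|_F^2,\ \mathbb E\|\bar EH_2\|_F^2\le\zeta^2,\qquad\mathbb E\frac{\langle G_2,\bar EH\rangle^2}{\|H\|^2}\le\frac1n.\tag{7}$$

*Step 2: the two observed parts have small overlap.* Define the $d\times d$ matrices
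$$S_H=\mathbb E[G_1^\top G_1\mid H],\qquad S_G=\mathbb E[H_1^\top H_1\mid G].$$
Both have trace at most $\kappa$. For an orthogonal matrix $O$, the substitution $(G,H)\mapsto(GO,HO)$ preserves the joint law and sends $G_1$ to $G_1O$. So $\mathbb ES_H$ is a multiple of the identity, and the same holds for $\mathbb ES_G$. Since $S_H$ depends only on $H$ and $S_G$ only on $G$, they are independent. Thus
$$\mathbb E\operatorname{tr}(S_HS_G)=\operatorname{tr}(\mathbb ES_H\,\mathbb ES_G)\le\kappa^2/d.\tag{8}$$

Condition on $H$, and let $W=(S_H+\zeta^2I)^{-1/2}$. For a unit vector $x$, the variable $\|G_1Wx\|_2$ has mean at most $1$. It is a $d^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt nG$, so it exceeds $5$ with probability at most $e^{-8d}$. A $\frac12$-net of the sphere with at most $5^d$ points gives $\|G_1W\|\le10$, except with probability $(5e^{-8})^d<0.002$. The same argument applies to $H_1$. Hence, with probability at least $0.996$,
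$$G_1^\top G_1\preceq100(S_H+\zeta^2I),\qquad H_1^\top H_1\preceq100(S_G+\zeta^2I).\tag{9}$$

We now work on the event that (9) holds, that (F3) holds for $G$ and $H$, and that each of the six variables in (7) and (8) is at most $100$ times the stated bound on its mean. This event has probability at least $0.9$. Applying the two inequalities of (9) in turn gives
$$\|G_1H_1^\top\|_F^2\le C\big(\operatorname{tr}(S_HS_G)+\zeta^2\operatorname{tr}S_H+\zeta^2\|H_1\|_F^2\big)\le C\gamma^2.\tag{10}$$

*Step 3: the terms in (3).* The nonzero singular values of $T$ are within $15\zeta$ of $1$, so Proposition 3 applies if $c_1$ is small. The matrix $D-T$ has norm at most $C\zeta$, and its columns lie in the range of $G$. Hence $D=G(H+J)^\top$ for some $J\in\mathbb R^{n\times d}$ with $\|J\|\le C\zeta$. Expand
$$\langle D,\bar E\rangle=\langle G_2,\bar EH\rangle+\langle G_1H_1^\top,\bar E\rangle+\langle G_1,\bar EH_2\rangle+\langle G_1,\bar EJ\rangle+\langle\bar E^\top G_2,J\rangle.$$
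Up to constants, the five terms are bounded in modulus by $n^{-1/2}$, $\gamma$, $\zeta\sqrt\kappa$, $\zeta\sqrt\kappa$ and $\zeta^2\sqrt d$. So $|\langle D,E\rangle|\le C\gamma\|E\|_F$.

Next,
$$ET^\top E=E(H_1G_1^\top)E+(EH_1)(G_2^\top E)+(EH_2)(G^\top E).$$
We have $\|E\|\le8^{1/p}$ and $\|EH_1\|_F\le\|EH\|_F+\|EH_2\|_F\le C\|E\|_F$. Using (10) and $\|AB\|_*\le\|A\|_F\|B\|_F$, we get
$$\|ET^\top E\|_*\le C\gamma\|E\|_F+C\zeta\|E\|_F^2.$$
For small $c_1$, the right side of (3) is therefore at least
$$\|T\|_p^p-C\gamma\|E\|_F+\tfrac{c_0}2\|E\|_F^2\ge\|T\|_p^p-C\gamma^2.\qquad\square$$

The second ingredient says that the tail hides the leading part of (6).

**Proposition 5.** *Suppose $r\le d\le c_1n$, $\tau\ge16$ and $\tau^2\kappa\le c_1d$. Let $X$ be given by (6), and let $\widehat X=\mathcal D(\mathcal A(X))$. With probability at least $0.9$, we have $\|T\|\le2$, and at least $r/2$ singular values of $X-\widehat X$ are at least $\tau/4$.*

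*Proof.* Let $h_1,\dots,h_{r+d}$ be the columns of $[H_0,H]$, and define $A_j:\mathbb R^n\to\mathbb R^M$ by $A_jg=\mathcal A(gh_j^\top)$. Given the $h_j$, the measurements are a linear function of $[G_0,G]$, with matrix
$$A_{(\tau)}=[\tau A_1,\dots,\tau A_r,A_{r+1},\dots,A_{r+d}].$$
Put $\Lambda_\tau=A_{(\tau)}A_{(\tau)}^\top$. Then $\Lambda_\tau\succeq\Lambda_1$ and the two have the same range, so $\Lambda_\tau^+\preceq\Lambda_1^+$.

Given the $h_j$ and the measurements, $G_0$ is Gaussian with covariance at most $I/n$. Its conditional mean $\bar G_0$ satisfies
$$\mathbb E\|\bar G_0\|_F^2=\frac{\tau^2}n\sum_{j\le r}\mathbb E\operatorname{tr}(A_j^\top\Lambda_\tau^+A_j)\le\frac{\tau^2}n\sum_{j\le r}\mathbb E\operatorname{tr}(A_j^\top\Lambda_1^+A_j)\le\frac{\tau^2r\kappa}{r+d}.$$
The last step holds because the $r+d$ traces $\operatorname{tr}(A_j^\top\Lambda_1^+A_j)$ are exchangeable and sum to $\operatorname{rank}\Lambda_1\le M$.

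Let $\Pi$ project onto the range of $\widehat XH_0$. It has rank at most $r$ and is determined by the conditioning. Hence
$$\mathbb E\|\Pi G_0\|_F^2\le\tau^2r\kappa/d+r^2/n\le2c_1r.$$
By Markov's inequality and (F3), with probability at least $0.9$ we have $\|\Pi G_0\|_F^2\le r/100$, $\|T\|\le2$, and $\sigma_r(G_0),\sigma_r(H_0)\ge3/4$. On this event fewer than $r/2$ singular values of $\Pi G_0$ exceed $1/4$. By (F1), at least $r/2$ singular values of $\Pi^\perp G_0$ are at least $1/2$.

Let the columns of $V_0$ be an orthonormal basis of the range of $H_0$. Then
$$\Pi^\perp(X-\widehat X)V_0=\tau\,\Pi^\perp G_0\,(H_0^\top V_0)+\Pi^\perp TV_0.$$
At least $r/2$ singular values of this matrix are at least $3\tau/8-2\ge\tau/4$. $\square$

*Proof.* (Proof of the lower bound in Theorem 3.1) Take an accurate scheme with $M=\kappa n$. By Proposition 1, $\kappa\ge r$. Put $\theta=(\varepsilon+\kappa/n)^{1/2}$. We claim that
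$$\kappa\,\theta^{1+p/2}\ge cr.\tag{11}$$
Since $\kappa\ge r$, we may assume that $\theta$ is below a small constant depending on $p$. Choose
$$d=\lceil\kappa/\theta\rceil,\qquad\tau=(c_1/\theta)^{1/2}.$$
Then $r\le d\le2\theta n\le c_1n$, $\tau^2\kappa\le c_1d$ and $\tau^p\ge24L^p$. Moreover,
$$\kappa^2/d\le\kappa\theta,\qquad d^3/n^2\le8\kappa\theta,\qquad\varepsilon d\le2\kappa\theta.$$

By averaging, some deterministic pair $(\mathcal A,\mathcal D)$ satisfies (2) with probability at least $2/3$ on the input (6). Given $(G_0,H_0)$, its output $\widehat X$ is a function of $\mathcal A(T)$, so Proposition 4 applies to $\widehat X$. Thus (2) and the conclusions of Propositions 4 and 5 hold together for some outcome. For that outcome,
$$\begin{aligned}\|X-\widehat X\|_p^p&\ge\Phi(X-\widehat X)+\tfrac r2\big((\tau/4)^p-L^p\big)\\&\ge\Phi(T-\widehat X)+\tfrac18r\tau^p-\tfrac32rL^p\\&\ge\|T\|_p^p+\tfrac1{16}r\tau^p-C\kappa\theta,\end{aligned}$$
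where the second line uses $\Phi(\tau G_0H_0^\top)\le rL^p$. On the other hand, $\rho_r(X)\le\|T\|_p^p\le2d$, so (2) gives
$$\|X-\widehat X\|_p^p\le\|T\|_p^p+4\kappa\theta.$$
Hence $r\tau^p\le C\kappa\theta$, which is (11).

Put $a=(2+p)/4$, so that (11) reads $\kappa(\varepsilon+\kappa/n)^a\ge cr$. If $\varepsilon\ge\kappa/n$, then $\kappa\ge cr\varepsilon^{-a}$. Otherwise $\kappa\ge cr(n/r)^{a/(1+a)}$, and $a/(1+a)=(2+p)/(6+p)$. $\square$

*Proof.* (Proof of the lower bound in Theorem 3.2) Again $\kappa\ge r$. Take $\tau=16$ and $d=\lceil256\kappa/c_1\rceil$. If $d>c_1n$, then $M\ge cn^2$. Otherwise, as above, (2) and the conclusion of Proposition 5 hold together for some outcome.

Since $\operatorname{rank}\widehat X\le r$, we have $\sigma_i(X-\widehat X)\ge\sigma_{i+r}(X)$ for all $i$. For at least $r/2$ indices the left side is at least $4$, while the right side is always at most $\|T\|\le2$. Therefore
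$$\tfrac r2(4^p-2^p)\le\varepsilon\rho_r(X)\le2\varepsilon d,$$
and so $\varepsilon\kappa\ge cr$. $\square$

**Remark 1.** Nonadaptivity is essential. For $p=1$, the algorithm of [1] achieves (2) with $r\varepsilon^{-1/3}$ adaptive matrix-vector products, up to logarithmic factors. In Proposition 4, nonadaptivity is what makes $\mathcal P_H$ a function of $H$ alone.

## 4. Schemes that attain the lower bounds.

We start from the two-sided sketch of [5, 17]. The following bound is a standard consequence of the estimates in [11].

**Proposition 6.** *For each integer $s\ge1$, there is a scheme with at most $14sn$ measurements whose output $Y$ satisfies $\|X-Y\|\le Cs^{-1/2}\|X-X_{[s]}\|_F$ with probability at least $0.9$.*

*Proof.* If $n\le10s$, read all entries. Otherwise measure $X\Omega$ and $\Psi^\top X$, where $\Omega\in\mathbb R^{n\times4s}$ and $\Psi\in\mathbb R^{n\times10s}$ are independent standard Gaussian matrices. From $X\Omega$, choose $Q$ with $4s$ orthonormal columns whose span contains the range of $X\Omega$. Put $N=(I-QQ^\top)X$. Theorems 10.5 and 10.6 of [11], with target rank and oversampling both $2s$, give
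$$\mathbb E\|N\|_F\le2\|X-X_{[2s]}\|_F,\qquad\mathbb E\|N\|\le3\sigma_{2s+1}(X)+3s^{-1/2}\|X-X_{[2s]}\|_F.$$

Output $Y=Q(\Psi^\top Q)^+\Psi^\top X$. Then $X-Y=N-Q(\Psi^\top Q)^+\Psi^\top N$. Given $\Omega$, the matrices $\Psi^\top Q$ and $\Psi^\top N$ are independent, and Propositions 10.1 and 10.2 of [11] give
$$\mathbb E\|\Psi^\top N\|\le\sqrt{10s}\,\|N\|+\|N\|_F,\qquad\mathbb E\|(\Psi^\top Q)^+\|\le2s^{-1/2}.$$
Since $\sigma_{2s+1}(X)\le s^{-1/2}\|X-X_{[s]}\|_F$, Markov's inequality completes the proof. $\square$

*Proof.* (Proof of the upper bound in Theorem 3.2) Reading all entries gives $M_{\rm rank}\le n^2$, so let $\varepsilon>0$. For $s\ge2r$ we have $\sigma_{s+1}(X)^p\le2\rho_r(X)/s$ and $\|X-X_{[s]}\|_F^2\le\sigma_{s+1}(X)^{2-p}\rho_r(X)$. Hence
$$\big(s^{-1/2}\|X-X_{[s]}\|_F\big)^p\le2\rho_r(X)/s.$$
By Propositions 2 and 6, with probability at least $0.9$,
$$\|X-Y_{[r]}\|_p^p\le(1+Cr/s)\rho_r(X).$$
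Take $s$ to be a large multiple of $r/\varepsilon$. $\square$

To do better, we estimate a small part of the residual. Let $R=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition, and put $W=(RR^\top)^{p/2}$. For every $\Gamma\in\mathbb R^{n\times n}$, (F2) and $x^{p/2}\le1+\frac p2(x-1)$ give
$$\|R-\Gamma R\|_p^p\le\sum_i\sigma_i^p\|u_i-\Gamma u_i\|_2^p\le\operatorname{tr}W-p\operatorname{tr}(W\Gamma)+\tfrac p2\operatorname{tr}(W\Gamma^\top\Gamma).\tag{12}$$

**Proposition 7.** *Fix $R\in\mathbb R^{n\times n}$, an integer $k\ge1$ and $\lambda\in[1/k,1]$. Let $\Omega,\Psi\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices. Let $Q$ be the orthogonal projection onto the range of $R\Omega$, and put*
$$B=\tfrac1k\Psi\Psi^\top,\qquad t=\Big(\tfrac1k\sum_{i\ge k+2}\sigma_i(R)^2\Big)^{1/2}.$$
*Then with probability at least $0.94$,*
$$\|R-\lambda QBR\|_p^p\le(1+126\lambda^2)\|R\|_p^p-\frac p{602}\,k\lambda^{1+p/2}t^p.\tag{13}$$

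*Proof.* Put $S=\operatorname{tr}W=\|R\|_p^p$ and $g=\operatorname{tr}(WQ)$. Given $\Omega$, the variable $\operatorname{tr}(WQB)$ has mean $g$ and variance at most $2\|WQ\|_F^2/k\le2Sg/k$. So with probability at least $0.98$,
$$\operatorname{tr}(WQB)\ge g-10\sqrt{Sg/k}\ge g/2-50S/k.$$
Also $\mathbb E[BQB\mid\Omega]=(1+\frac1k)Q+\frac{\operatorname{tr}Q}kI\preceq3I$. So $\operatorname{tr}(WBQB)\le150S$ with probability at least $0.98$. On these two events, (12) with $\Gamma=\lambda QB$ gives
$$\|R-\lambda QBR\|_p^p\le(1+126\lambda^2)S-\tfrac{p\lambda}2(g+\lambda S).$$
Put $h=t\sqrt\lambda$. It remains to show that $g+\lambda S\ge kh^p/301$ with probability at least $0.98$. We may assume $t>0$.

Split $R=R_1+R_2$, where $R_1$ carries the singular values that are at least $h$. If $\|R_2\|_F^2\ge kt^2/301$, then
$$\lambda S\ge\lambda h^{p-2}\|R_2\|_F^2\ge kh^p/301,$$
and we are done. Assume therefore that $\|R_2\|_F^2<kt^2/301$. Then
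$$v:=\sum_{i\ge k+2}\sigma_i(R_1)^2>300\|R_2\|_F^2.$$

The Gram matrix $\Lambda=\Omega^\top R_1^\top R_1\Omega$ is almost surely invertible. Each diagonal entry of $\Lambda^{-1}$ is the reciprocal of the squared distance from one column of $R_1\Omega$ to the span of the other $k-1$. Given those columns, this squared distance has the law of $\sum_iw_iz_i^2$, with independent standard normal $z_i$. Here the $w_i$ are nonincreasing, and $w_i\ge\sigma_{i+k-1}(R_1)^2$ by (F1).

Group the terms in threes. The sum is then at least $\sum_jw_{3j}\chi_j$, where each $\chi_j$ is chi-squared with three degrees of freedom and $\sum_jw_{3j}\ge v/3$. Since $\mathbb E\chi_j^{-1}=1$, convexity of $1/x$ gives $\mathbb E\operatorname{tr}\Lambda^{-1}\le3k/v$.

Let $\Pi_2$ project onto the range of $R_2$. The matrices $R_1\Omega$ and $R_2\Omega$ are independent, and $\Omega^\top R^\top R\Omega\succeq\Lambda$. Therefore
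$$\mathbb E\operatorname{tr}(Q\Pi_2)\le\mathbb E\operatorname{tr}\big(\Lambda^{-1}\Omega^\top R_2^\top R_2\Omega\big)\le\frac{3k\|R_2\|_F^2}v\le\frac k{100}.$$
With probability at least $0.98$ we thus have $\operatorname{tr}(Q\Pi_2)\le k/2$. As $Q$ has rank $k$ and its range lies in that of $R$, this gives $g\ge kh^p/2$. $\square$

*Proof.* (Proof of the upper bound in Theorem 3.1) Put $a=(2+p)/4$ and
$$\varepsilon_1=\max\{\varepsilon,(r/n)^{1/(1+a)}\},\qquad k=\lceil C_1r\varepsilon_1^{-a}\rceil,\qquad\lambda=\sqrt{\varepsilon_1/126},$$
where $C_1\ge100$ is a large constant. We must give an accurate scheme with $O(kn)$ measurements. If $k\ge n$, read all entries. Otherwise proceed in three steps with independent randomness. Note that $\lambda k\ge1$, because $a\ge1/2$.

*Step 1.* Apply Proposition 6 with $s=3k$, and put $R=X-Y_{[r]}$. Define $t$ from $R$ as in Proposition 7. Since $\sigma_i(R)\ge\sigma_{i+r}(X)$ and $k+1+r\le3k$, we have $\|X-X_{[3k]}\|_F\le t\sqrt k$. By Proposition 2, with probability at least $0.9$,
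$$\|R\|_p^p\le\rho_r(X)+C_2rt^p,$$
where $C_2$ does not depend on $C_1$.

*Step 2.* Measure $X\Omega$ and $\Psi^\top X$, with $\Omega,\Psi$ as in Proposition 7. The decoder knows $Y_{[r]}$, so it obtains $R\Omega$ and $\Psi^\top R$ by subtraction. It can therefore form
$$X'=Y_{[r]}+\lambda QBR.$$
Since $1+p/2=2a$, (13) shows that with total probability at least $0.84$,
$$\|X-X'\|_p^p\le(1+\varepsilon_1)\rho_r(X)+(2C_2r-ck\varepsilon_1^a)\,t^p\le(1+\varepsilon_1)\rho_r(X),$$
provided $C_1$ is large. If $\varepsilon_1=\varepsilon$, output $X'$.

*Step 3.* If $\varepsilon_1>\varepsilon$, then $k/n\ge C_1\varepsilon_1$. Let $\Pi$ be a uniformly random orthogonal projection of rank $k$. Measure $\Pi X$, which takes $kn$ measurements, and output
$$\widehat X=X'+\Pi(X-X').$$
Let $Z=X-X'$ have left singular vectors $u_i$. By (12),
$$\|X-\widehat X\|_p^p\le\|Z\|_p^p-\tfrac p2\sum_i\sigma_i(Z)^p\|\Pi u_i\|_2^2.$$
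Each $\|\Pi u_i\|_2^2$ has mean $k/n$ and variance at most $2k/n^2$. So, given $Z$, the standard deviation of the sum is at most $\sqrt{2/k}$ times its mean. With probability at least $1-8/k\ge0.92$, the sum is at least half its mean. Taking $C_1\ge4/p$, we get
$$\|X-\widehat X\|_p^p\le\Big(1-\frac{pk}{4n}\Big)(1+\varepsilon_1)\rho_r(X)\le\rho_r(X).$$

The scheme succeeds with probability at least $0.76$. It uses at most $45kn$ measurements, all chosen in advance. $\square$

## 5. Uniform error bound with the $p$-spherical section property.

We return to the setting of [9], where one map serves all matrices. The results here are matrix counterparts of known vector results [6, 12, 14]. In particular, [14] proves a lower bound of order $k/\varepsilon^2$ for uniform recovery in $\ell_1$.

**Definition 5.1** ([9]). $\operatorname{Null}(\mathcal A)$ has the *$p$-spherical section property* with constant $\Delta$ if $\|Z\|_p\ge\Delta^{1/p-1/2}\|Z\|_F$ for all $Z\in\operatorname{Null}(\mathcal A)$.

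**Theorem 5.2.** *Suppose $\operatorname{Null}(\mathcal A)$ has this property, and $\delta:=(r/\Delta)^{1-p/2}<1/2$. Then for every $X$ and every solution $X^*$ of (1),*
$$\|X-X^*_{[r]}\|_p^p\le\Big(1+\frac{8\delta}{1-2\delta}\Big)\rho_r(X).$$

**Theorem 5.3.** *If a deterministic scheme with $M\le n^2/8$ is accurate, then*
$$\varepsilon\ge\frac1{10}\Big(\frac{rn}{9M}\Big)^{1-p/2}.$$

By [4, Theorem 5.1], for every $\Delta\ge1$ there is a map with $M\le C\Delta n$ whose null space has the $p$-spherical section property with constant $\Delta$. Taking $\delta=\varepsilon/10$ in Theorem 5.2, or reading all entries, we obtain the following.

**Corollary 2.** $M_{\rm unif}\asymp\min\{rn\,\varepsilon^{-2/(2-p)},\ n^2\}$.

*Proof.* (Proof of Theorem 5.2) Let $Z=X^*-X$. The concave Mirsky inequality [10, 19] states that $\|X+Z\|_p^p\ge\sum_i|\sigma_i(X)^p-\sigma_i(Z)^p|$. Since $\|X+Z\|_p\le\|X\|_p$, splitting the sum at $i=r$ gives
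$$\|Z\|_p^p\le2\|Z_{[r]}\|_p^p+2\rho_r(X).$$
By Hölder's inequality and Definition 5.1,
$$\|Z_{[r]}\|_p^p\le r^{1-p/2}\|Z\|_F^p\le\delta\|Z\|_p^p.$$
So $\|Z\|_p^p\le2\rho_r(X)/(1-2\delta)$. Now apply Proposition 2 with $Y=X^*$. There $\nu\le\|Z\|_F/\sqrt r$, so $2r(2\nu)^p\le4\delta\|Z\|_p^p$. $\square$

*Proof.* (Proof of Theorem 5.3) The input $X=0$ forces $\mathcal D(0)=0$. Thus
$$\|Z_{[r]}\|_p^p\le\varepsilon\|Z\|_p^p\qquad\text{for all }Z\in\operatorname{Null}(\mathcal A).\tag{14}$$

Let $d=\lceil8M/n\rceil$. By Proposition 1, $r\le d\le\min\{n,9M/n\}$. Work in the space of matrices supported on the first $d$ columns, and let $\mathcal P$ project onto the orthogonal complement of the kernel of $\mathcal A$ in this space. We have $\operatorname{tr}\mathcal P\le nd/8$. So for some set of $r$ columns, the compression $\mathcal P_0$ of $\mathcal P$ to those columns has trace at most $rn/8$. The eigenvectors of $\mathcal P_0$ with eigenvalue at most $1/2$ span a space $\mathcal S$ of dimension at least $3rn/4$.

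A standard Gaussian element $N$ of $\mathcal S$ has $\mathbb E\|N\|_F^2\ge3rn/4$. It is a conditional expectation of a standard $n\times r$ Gaussian matrix, so $\mathbb E\|N\|^2\le(\sqrt n+\sqrt r)^2+1\le5n$. Hence some $N\in\mathcal S$ has $\|N\|=1$ and $3r/20\le\|N\|_F^2\le r$.

Let $N'\in\mathcal S$ solve $(I-\mathcal P_0)N'=N$, and put $Z=(I-\mathcal P)N'$. Then $Z\in\operatorname{Null}(\mathcal A)$, it agrees with $N$ on the chosen columns, and $\|Z\|_F^2=\langle N',N\rangle\le2r$. Consequently
$$\|Z_{[r]}\|_p^p\ge\|N\|_p^p\ge3r/20,\qquad\|Z\|_p^p\le d^{1-p/2}(2r)^{p/2}.$$
Substituting in (14) gives $\varepsilon\ge\frac1{10}(r/d)^{1-p/2}$. $\square$

**Remark 2.** Truncating the minimizer thus lowers the constant $C>2$ of [9, Theorem 4.1] to $1+O((r/\Delta)^{1-p/2})$. For $Cr\le\Delta\le cn$, Theorem 5.3 applied to the maps of [4] shows that no decoder can guarantee an excess of smaller order from the $p$-spherical section property alone.

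## 6. Conclusions.

For square matrices and $0<p\le1$, we have determined, up to factors depending on $p$, how many nonadaptive linear measurements are needed to lower the constant in the error bound of [9] to $1+\varepsilon$. For large $n$, the cost is $rn$ times $\varepsilon^{-2/(2-p)}$ for uniform recovery, $\varepsilon^{-1}$ for randomized recovery with output of rank $r$, and $\varepsilon^{-(2+p)/4}$ for unrestricted randomized recovery.

Padding with zeros extends these orders to rectangular matrices of bounded aspect ratio. We have not treated very wide matrices, where the shorter factor in (6) is cheap to measure and the exponent may change. The dependence of the constants on $p$ as $p\to0$ also remains open.

## REFERENCES

[1] A. Bakshi, K. L. Clarkson and D. P. Woodruff, Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products, in *ACM Symposium on Theory of Computing*, 2022.

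[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] C. Boutsidis, D. P. Woodruff and P. Zhong, Optimal principal component analysis in distributed and streaming models, in *ACM Symposium on Theory of Computing*, 2016.

[4] J. A. Chávez-Domínguez and D. Kutzarova, Stability of low-rank matrix recovery and its connections to Banach space geometry, *Journal of Mathematical Analysis and Applications*, 427 (2015); arXiv:1406.6712.

[5] K. L. Clarkson and D. P. Woodruff, Numerical linear algebra in the streaming model, in *ACM Symposium on Theory of Computing*, 2009.

[6] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *Journal of the American Mathematical Society*, 22 (2009), 211–231.

[7] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

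[8] K. Dvijotham and M. Fazel, A nullspace analysis of the nuclear norm heuristic for rank minimization, in *ICASSP*, IEEE, 2010, 3586–3589.

[9] Y. Feng and M. Zhang, A $p$-spherical section property for matrix Schatten-$p$ quasi-norm minimization, *Journal of Industrial and Management Optimization*, 16 (2020).

[10] S. Foucart, Concave Mirsky inequality and low-rank recovery, *SIAM Journal on Matrix Analysis and Applications*, 39 (2018), 99–103.

[11] N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Review*, 53 (2011), 217–288.

[12] P. Indyk and M. Ružić, Near-optimal sparse recovery in the $L_1$ norm, in *IEEE Symposium on Foundations of Computer Science*, 2008.

[13] Y. Li and D. P. Woodruff, Input-sparsity low rank approximation in Schatten norm, in *International Conference on Machine Learning*, 2020.

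[14] J. Nelson, H. L. Nguyễn and D. P. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, *Linear Algebra and its Applications*, 441 (2014), 152–167.

[15] S. Oymak, K. Mohan, M. Fazel and B. Hassibi, A simplified approach to recovery conditions for low rank matrices, in *IEEE International Symposium on Information Theory*, 2011, 2318–2322.

[16] E. Price and D. P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, in *IEEE Symposium on Foundations of Computer Science*, 2011.

[17] J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher, Practical sketching algorithms for low-rank matrix approximation, *SIAM Journal on Matrix Analysis and Applications*, 38 (2017), 1454–1485.

[18] J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher, Fixed-rank approximation of a positive-semidefinite matrix from streaming data, in *Advances in Neural Information Processing Systems*, 2017.

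[19] M.-C. Yue and A. M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, *Applied and Computational Harmonic Analysis*, 40 (2016), 396–416.

[20] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, Matrix-vector complexity of low-rank approximation, arXiv:2609.35840, 2026.
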